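\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\BP}{\mathcal{BP}}
\newcommand{\PC}{\mathcal{PC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Question}{Question}

\title{\LARGE\bf Optimal Switching Between Two Three-Agent\\ Consensus Protocols: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider three agents that switch between two linear consensus protocols, with the switching law relaxed to a measurable control. Ron, Margaliot and Branicky showed that the distance to consensus at a given final time is always minimized by a ``nice'' control. Their proof rests on a reachability theorem for planar bilinear systems. We give a short direct proof. By the Cayley--Hamilton theorem, the switching function moves like a particle in a piecewise quadratic potential, and the energy of this particle is conserved. The conclusion is slightly sharper than the original one: some optimal control is either bang-bang and periodic after its first arc, or piecewise constant with at most two discontinuities. The same holds for the worst-case problem. We also include elementary proofs of their maximum principle and of their graph criterion for consensus under arbitrary switching, both for any finite number of agents and protocols.
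\end{abstract}

\section{Introduction}

When the links in a network of agents change over time, the order and timing of the changes affect how fast the agents approach agreement. A common model is the switched system
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t),\quad x(0)=x_0\in\R^n.
\end{equation}
Here $\sigma:\R_+\to\{1,\dots,r\}$ is piecewise constant, with finitely many switches in each bounded interval, and each $A_i$ has nonnegative off-diagonal entries and zero row sums.

\begin{Definition}
System~\eqref{eq:sw} \emph{uniformly converges to consensus}~(UCC) if, for all $\sigma$ and $x_0$, the entries of $x(t)$ tend to a common limit.
\end{Definition}

Ron, Margaliot and Branicky~\cite{RMB} studied the following questions, among others.
\begin{Question}\label{q:opt}
Which switching laws bring the agents closest to consensus, or keep them farthest from it, at a given time?
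\end{Question}
\begin{Question}\label{q:ucc}
For which protocols is~\eqref{eq:sw} UCC?
\end{Question}

The goal of this paper is a simple proof of their answer to Question~\ref{q:opt} for $n=3$ and $r=2$, the \emph{nice-optimality theorem}~\cite[Thm.~4]{RMB}. The only earlier proof known to us is the one in~\cite{RMB}. It reduces the dimension to two and then invokes a theorem of Margaliot and Branicky~\cite{MB}, by which nice controls reach every reachable point of a planar single-input bilinear system. All the difficulty lies in that theorem. We do not use it, and analyze a single optimal control through one scalar differential equation instead.

The method has precedents in time-optimal control. For a system on $SO(3)$, Boscain and Chitour~\cite[Sec.~2.4]{BC}, who attribute some of these facts to earlier work, derive an oscillator equation for the switching function. They show that interior bang arcs have equal durations, and that a complete bang arc next to a singular arc is a full turn. See also~\cite{AS}, and~\cite{Lin} for a related analysis of a qubit. We adapt these ideas to two arbitrary real $2\times2$ matrices. Since our final time is fixed, a full turn cannot be discarded, but it can be moved.

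The main contribution is the proof of Theorem~\ref{thm:main}, which contains~\cite[Thm.~4]{RMB} and shows that the extra terminal arc allowed there is unnecessary. Beyond elementary calculus, linear algebra and ordinary differential equations, it uses only the existence of an optimal control. For completeness, we also give a short proof of the answer to Question~\ref{q:ucc} in~\cite[Thm.~2]{RMB}.

A prime denotes transposition, and $1_n$ is the vector of $n$ ones. Inequalities between matrices are entrywise. Controls that agree almost everywhere~(a.e.) are identified.

\section{Optimal control formulation}

We adopt the setting of~\cite{RMB}. Fix $T\ge0$. Let $\U$ be the set of measurable $u:[0,T]\to\R^r$ with $u_i\ge0$ and $\sum_i u_i=1$, and relax~\eqref{eq:sw} to
\begin{equation}\label{eq:bil}
\dot x=A(u)x,\quad x(0)=x_0,\quad A(u):=\sum_{i=1}^r u_iA_i.
\end{equation}
The distance to consensus is measured by $V(x):=x'Px$, with $P:=I-\frac1n1_n1_n'$.

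\begin{Problem}\label{prob:min}
Minimize $V(x(T))$ over $u\in\U$.
\end{Problem}

Filippov's theorem~\cite{Fil},~\cite[Ch.~10]{AS} implies that a smooth control-affine system with a compact convex set of control values, whose trajectories from $x_0$ are uniformly bounded on $[0,T]$, has a compact reachable set at time~$T$. Hence an optimal control exists.

\section{Main results}

\subsection{Maximum principle}

As $\U$ is convex, the usual first variation gives the maximum principle~(MP) directly. The next statement contains~\cite[Thm.~1]{RMB}. It holds for arbitrary real square matrices $A_i$ and any symmetric~$P$.

\begin{Proposition}\label{prop:mp}
Let $u$ be optimal, with trajectory $x$. Define
\[
\dot\lambda=-A(u)'\lambda,\quad \lambda(T)=Px(T),\quad m_i:=\lambda'A_ix.
\]
Then $u_i=0$ a.e. on the set where $m_i>\min_j m_j$.
\end{Proposition}

\begin{IEEEproof}
For $v\in\U$ and $0<\varepsilon<1$, let $x^\varepsilon$ be the trajectory of $u+\varepsilon(v-u)$. By Gronwall's inequality, $x^\varepsilon=x+O(\varepsilon)$ uniformly. Also,
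$\frac{d}{dt}\big(\lambda'(x^\varepsilon-x)\big)=\varepsilon\lambda'(A(v)-A(u))x^\varepsilon$. Therefore
\begin{align*}
0&\le V(x^\varepsilon(T))-V(x(T))\\
&=2\varepsilon\int_0^T\sum_i(v_i-u_i)m_i\,dt+O(\varepsilon^2).
\end{align*}
Let $v(t)$ put all its weight on the first index that minimizes $m_i(t)$, and let $\varepsilon\to0$. We get $\int_0^T\sum_i u_i(m_i-\min_jm_j)\,dt\le0$, and every term of the integrand is nonnegative.
\end{IEEEproof}

\subsection{Dimension reduction}

We use the standard reduction in orthonormal coordinates. Let the columns of $Q\in\R^{n\times(n-1)}$ be an orthonormal basis of $1_n^\perp$, so that $QQ'=P$. Zero row sums give $A_i=A_iQQ'$. Thus $z:=Q'x$ and $\bar A_i:=Q'A_iQ$ satisfy
\begin{equation}\label{eq:z}
\dot z=\bar A(u)z,\quad z(0)=z_0:=Q'x_0,\quad V(x)=z'z,
\end{equation}
where $\bar A(u):=\sum_iu_i\bar A_i$.

\subsection{Nice optimality for $n=3$ and $r=2$}

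Now $z\in\R^2$. We write $u$ for the scalar $u_1\in[0,1]$, so $u=1$ selects mode~$1$ and $u=0$ selects mode~$2$. A \emph{bang arc} is an interval on which a single mode is selected.

Let $\B_k$ be the set of bang-bang controls with at most $k$ switches, and $\PC_k$ the set of piecewise constant controls with at most $k$ discontinuities. Let $\BP$ consist of the restrictions to an initial interval of bang-bang controls whose switching times $T_1<T_2<\cdots$ satisfy
\[
T_{j+3}-T_{j+2}=T_{j+1}-T_j,\quad j\ge1.
\]
In~\cite{RMB} these are called periodic after three switches. The nice controls of~\cite{RMB,MB} form the set
\[
\W:=(\B_0*\BP)\cup(\B_0*\PC_2),
\]
where ``$\B_0*$'' appends a final bang arc, possibly empty.

\begin{Theorem}\label{thm:main}
Let $n=3$ and $r=2$. For every $x_0\in\R^3$ and $T\ge0$, Problem~\ref{prob:min} has an optimal control that either belongs to $\BP$, or consists of a bang arc, a constant arc and a bang arc, any of which may be empty. In particular, it has an optimal control in $\BP\cup\PC_2\subseteq\W$.
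\end{Theorem}

If $T=0$ or $z_0=0$, all controls are optimal, so assume otherwise. Fix an optimal $u$ with trajectory $z$, and apply Proposition~\ref{prop:mp} to~\eqref{eq:z}. The adjoint solves $\dot\mu=-\bar A(u)'\mu$, $\mu(T)=z(T)$. For a constant matrix $F$, put $\av F:=\mu'Fz$. This function of time is Lipschitz, and
\begin{equation}\label{eq:der}
\tfrac{d}{dt}\av F=\av{F\bar A(u)-\bar A(u)F}\quad\text{a.e.}
\end{equation}
In particular, $\av I$ is the constant $\kappa:=z'(T)z(T)\ne0$. With $m_i=\av{\bar A_i}$, the \emph{switching function} is $m:=m_1-m_2$, and the MP says that, a.e.,
\begin{equation}\label{eq:mp}
u=1\text{ where }m<0,\qquad u=0\text{ where }m>0.
\end{equation}
Let $Z:=\{t\in[0,T]:m(t)=0\}$.

Write $\bar A_i=a_iI+X_i$ with $\tr(X_i)=0$. The Cayley--Hamilton theorem, applied to $X_1$, $X_2$ and $X_1+X_2$, gives scalars $\delta_1,\delta_2,\gamma$ with $X_i^2=\delta_iI$ and $X_1X_2+X_2X_1=\gamma I$. Hence
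\[
K:=\bar A_1\bar A_2-\bar A_2\bar A_1=2X_1X_2-\gamma I=\gamma I-2X_2X_1
\]
satisfies
\begin{equation}\label{eq:ch}
\begin{aligned}
KX_1&=-X_1K=\gamma X_1-2\delta_1X_2,\\
KX_2&=-X_2K=2\delta_2X_1-\gamma X_2.
\end{aligned}
\end{equation}
These identities yield a closed equation for~$m$.

\begin{Lemma}\label{lem:newton}
The function $m$ is $C^1$, with $\dot m=\av K$, and there are constants $\beta_1,\beta_2,E$ with the following properties.
\begin{enumerate}
\item[(a)] On each interval where $m\ne0$,
\begin{equation}\label{eq:newton}
\ddot m=4\delta_im+\beta_i,
\end{equation}
where $i$ is the mode selected by~\eqref{eq:mp}.
\item[(b)] At every point of $Z$, $\dot m^2=E$ and $2\av{KX_i}=\beta_i$ for $i=1,2$.
\item[(c)] $u\beta_1+(1-u)\beta_2=0$ a.e. on $Z$.
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
We repeatedly use the fact that a Lipschitz function has zero derivative a.e. on its zero set. Indeed, its isolated zeros are countable, and at any other zero the derivative vanishes if it exists.

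By~\eqref{eq:der}, $\dot m_1=(1-u)\av K$ and $\dot m_2=-u\av K$. So $\dot m=\av K$, and $\av K=0$ a.e. on $Z$. The Hamiltonian $h:=\min(m_1,m_2)$ is Lipschitz. Off $Z$, \eqref{eq:mp} gives $\dot h=0$. On $Z$ we have $h=m_1$, so $\dot h=\dot m_1=0$ a.e. there. Thus $h$ is constant.

By~\eqref{eq:der} and~\eqref{eq:ch},
\begin{equation}\label{eq:mdd}
\ddot m=2u\av{KX_1}+2(1-u)\av{KX_2}\quad\text{a.e.}
\end{equation}
Put $c_i:=h-a_i\kappa$. The pair $(\av{X_1},\av{X_2})$ equals $(c_1,c_2-m)$ where $m\le0$, and $(c_1+m,c_2)$ where $m\ge0$. So~\eqref{eq:ch} gives
\begin{align*}
2\av{KX_1}&=4\delta_1m+\beta_1\quad\text{where }m\le0,\\
2\av{KX_2}&=4\delta_2m+\beta_2\quad\text{where }m\ge0,
\end{align*}
with $\beta_1:=2\gamma c_1-4\delta_1c_2$ and $\beta_2:=4\delta_2c_1-2\gamma c_2$. This proves the second part of~(b). With~\eqref{eq:mp} and~\eqref{eq:mdd} it proves~(a). It also proves~(c), since $\dot m$, and hence $\ddot m$, vanishes a.e. on~$Z$.

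Finally, consider the energy $E:=\dot m^2-4\delta_im^2-2\beta_im$, with $i=1$ where $m\le0$ and $i=2$ where $m\ge0$. It is Lipschitz, and $\dot E=0$ off $Z$ by~(a). At almost every point of $Z$ we have $E=\dot m^2=0$, so $\dot E=0$ a.e. on $Z$ too. Thus $E$ is constant, which completes~(b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:newton}(b), $\dot m$ vanishes either at no point of $Z$ or at all of them.

\emph{Case 1: $\dot m$ vanishes at no point of $Z$.}
Then $Z$ is finite, possibly empty, and $u$ is bang-bang and switches exactly at the zeros $T_1<T_2<\cdots$ of $m$ in $(0,T)$. The slopes $\dot m(T_j)$ alternate in sign and have the same absolute value. So on the arcs starting at $T_j$ and at $T_{j+2}$, the function $m$ solves the same equation~\eqref{eq:newton} with the same initial data. These arcs have equal lengths, unless the later one is cut short at $T$. Hence $u\in\BP$.

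\emph{Case 2: $Z\ne\emptyset$, $\dot m=0$ on $Z$, and $(\beta_1,\beta_2)\ne(0,0)$.}
By Lemma~\ref{lem:newton}(c), $u$ equals a single constant a.e. on $Z$. It has one bang arc before $\min Z$ and one after $\max Z$. If $Z$ is an interval or a point, we are done.

Otherwise, call each component of $[\min Z,\max Z]\setminus Z$ a \emph{loop}. On a loop of mode $i$, the function $m$ is a nonzero solution of~\eqref{eq:newton} that starts with $m=\dot m=0$ and returns to zero. For $\delta_i\ge0$, a nonzero solution with these initial data is strictly monotone. So $\delta_i=-\omega^2$ with $\omega>0$, and
\[
m=\frac{\beta_i}{4\omega^2}(1-\cos2\omega s),
\]
where $s$ is the time since the loop began. The loop therefore has length $\pi/\omega$, and there are finitely many loops. Since $X_i^2=-\omega^2I$, the transition matrix of the loop is
\[
\exp(\pi\bar A_i/\omega)=-e^{\pi a_i/\omega}I.
\]
This matrix is scalar. We may thus cut out a loop and reinsert it anywhere without changing $z(T)$, and the new control is again optimal.

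Fix a loop. We claim that $m$ never has the sign opposite to its sign on this loop. Suppose that it does at time $t$, and move the loop to that point. In terms of the transition matrix $\Phi$ of~\eqref{eq:z},
\[
m(t)=\mu'(T)\Phi(T,t)(\bar A_1-\bar A_2)\Phi(t,0)z_0,
\]
and the move only transfers a scalar from one factor $\Phi$ to the other. So the new switching function equals $m(t)$ at the start of the moved loop. By continuity, the new optimal control violates~\eqref{eq:mp} on an initial part of that loop. This proves the claim.

Thus $u$ selects the same mode everywhere off $Z$. Moving all loops to time zero leaves a bang arc, a constant arc and a bang arc.

\emph{Case 3: $Z\ne\emptyset$, $\dot m=0$ on $Z$, and $\beta_1=\beta_2=0$.}
We show that some control in $\B_1$ reaches $z(T)$. Fix $t_0\in Z$, and put $v:=z(t_0)$ and $w:=\mu(t_0)$. Then $w'v=\kappa\ne0$, and Lemma~\ref{lem:newton} and~\eqref{eq:ch} give
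\[
w'Kv=w'KX_iv=w'X_iKv=0,\quad i=1,2.
\]

Suppose first that $\{v,X_1v,X_2v\}$ and $\{w,X_1'w,X_2'w\}$ both span $\R^2$. Then $w'K=0$ and $Kv=0$. In a basis formed by $v$ and a vector orthogonal to $w$, the first row and column of $K$ vanish. As $\tr(K)=0$, we get $K=0$. The two modes commute, so $z(T)$ depends only on $\int_0^Tu\,dt$, and one switch suffices.

Otherwise the motion reduces to a line. If $v$ is a common eigenvector of the $\bar A_i$, then $z_0\in\R v$, and every trajectory from $z_0$ stays on $\R v$. If $w$ is a common eigenvector of the $\bar A_i'$, then $m(t_0)=0$ and $\kappa\ne0$ force the two eigenvalues to be equal, say to $\eta$. For every control, $e^{-\eta t}z$ then solves the system with matrices $\bar A_i-\eta I$ and stays on the line $\{\xi:w'\xi=w'z_0\}$. In both situations, an affine coordinate $y$ on the line obeys
\[
\dot y=ug_1(y)+(1-u)g_2(y),
\]
with $g_1,g_2$ affine.

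Let $y^-$ and $y^+$ solve $\dot y=\min_ig_i(y)$ and $\dot y=\max_ig_i(y)$, respectively, from $y(0)$. By comparison, $y^-(T)\le y(T)\le y^+(T)$. Solutions of scalar autonomous Lipschitz equations are monotone, and $g_1-g_2$ changes sign at most once. So $y^-$ and $y^+$ are generated by controls in $\B_1$. Now $\B_1$ consists of the indicator functions of $[0,\tau]$ and of $[\tau,T]$, for $0\le\tau\le T$. The final value of $y$ is continuous in $\tau$ along each family, and the two families share the constant controls. The values reached by $\B_1$ therefore form an interval. It contains $y^\pm(T)$, and hence $y(T)$.
\end{IEEEproof}

\subsection{Worst-case analysis}

Theorem~\ref{thm:main} also holds when $V(x(T))$ is maximized. Apply Proposition~\ref{prop:mp} to the cost $-z'z$. Then $\mu(T)=-z(T)$ and $\kappa=-z'(T)z(T)$. The proof uses only that $\kappa\ne0$, so nothing else changes.

\subsection{Convergence to consensus}

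Here $n$ and $r$ are arbitrary. The digraph of a matrix $A$ has an edge from $j$ to $k\ne j$ when $a_{kj}>0$. Call $A$ \emph{rooted} if all vertices can be reached from one vertex, called a root. Equivalently, the digraph has a spanning rooted-out branching.

For $n=3$ and $r=2$, the equivalence of (i) and (iii) below is~\cite[Thm.~2]{RMB}. We claim no novelty for the general criterion, which belongs with the integral connectivity results of Moreau~\cite{Mor}. The contraction step is Markov's classical argument; see~\cite{Sen}.

\begin{Theorem}\label{thm:ucc}
The following are equivalent: (i)~system~\eqref{eq:sw} is UCC; (ii)~each $A_i$ is rooted; (iii)~each convex combination of the $A_i$ is rooted.
\end{Theorem}

\begin{IEEEproof}
The digraph of a convex combination contains that of some $A_i$, so (ii) and (iii) are equivalent.

If $A_i$ is not rooted, its digraph has two strongly connected components that no edge enters from outside. Let $x_0$ equal $0$ on one and $1$ on the other. These values persist under $\sigma\equiv i$, so (i) fails.

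Assume (ii), and choose $c$ with $N_i:=A_i+cI\ge0$ for all $i$. By the power series, $\exp(tN_i)\ge I$ for $t\ge0$, and the column of $\exp(N_i)$ indexed by a root of $A_i$ is positive. In any time interval of length $r$, some mode $i$ is active for a total time $\tau\ge1$. The transition matrix $\Psi$ of this interval is $e^{-cr}$ times a product of factors $\exp(t_kN_{i_k})$. Replacing each factor with $i_k\ne i$ by $I$ gives
\[
\Psi\ge e^{-cr}\exp(\tau N_i)\ge e^{-cr}\exp(N_i).
\]
So some column $j$ of $\Psi$ has all its entries at least $\varepsilon$, where $\varepsilon>0$ depends on neither $\sigma$ nor the interval.

All forward transition matrices are nonnegative with unit row sums. Hence the intervals $[\min_kx_k(t),\max_kx_k(t)]$ are nested, and each entry of $\Psi x$ lies between $\varepsilon x_j+(1-\varepsilon)\min_kx_k$ and $\varepsilon x_j+(1-\varepsilon)\max_kx_k$. The length of the nested intervals is thus multiplied by at most $1-\varepsilon$ every $r$ time units, which proves~(i).
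\end{IEEEproof}

\section{Discussion}

For three agents and two protocols, both kinds of nice control come from equation~\eqref{eq:newton}. With positive energy, the switching function crosses zero at a fixed speed, so the switching is periodic. With zero energy it can rest at zero, and each excursion that returns is a full turn that can be moved aside. In the remaining degenerate case one switch suffices.

After the dimension reduction, the proof of Theorem~\ref{thm:main} uses no property of the two real $2\times2$ matrices. It does use that the final state is free, through $\kappa\ne0$ and the explicit terminal value of the adjoint. We have therefore not reproved the description of the whole reachable set in~\cite{MB}, which nice optimality does not require. Our comparison with~\cite{MB} rests on the statement of its theorem, and individual steps above may have counterparts in its proof.

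\end{document}
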